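\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}

\title[How many moments do ergodic estimators need?]{How many moments do ergodic estimators of double exponential Ornstein--Uhlenbeck processes need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Double exponential Ornstein--Uhlenbeck process, ergodic estimators, method of moments, efficiency, weighted polynomial approximation, Paley--Wiener space.}

\begin{document}

\begin{abstract}
The double exponential Ornstein--Uhlenbeck process, observed with a fixed time step, can be estimated from a few empirical moments. We determine what is gained by the best possible use of all moments of degree at most $d$, with any number of lags. The least asymptotic variance for the drift is equivalent to $C(\log d)^{-3}$, and the jump parameters miss the efficiency bound by a matrix of rank two and of order $1/\log d$. The constants are explicit. For jump densities that are log-concave on each half-line, the rate for the drift is given by an area computed from the cumulant function of one jump, and it is never faster than $(\log d)^{-6}$. For one-sided exponential jumps it is $d^{-3}$.
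\end{abstract}

\maketitle

\section{Introduction}

On a probability space $(\Omega,\mathcal F,\mathbb P)$, let $Z$ be a compound Poisson process of rate $\lambda>0$ whose jumps are copies of a random variable $Y$ with density $f$. Our main example is
\begin{equation}\label{de}
f(y)=p\eta e^{-\eta y}I_{[y>0]}+(1-p)\varphi e^{\varphi y}I_{[y<0]},\qquad 0<p<1,\quad \eta,\varphi>0 .
\end{equation}
We observe the stationary solution of
\[
dX_t=-\theta X_t\,dt+dZ_t,\qquad \theta>0,
\]
at the instants $jh$, where $h>0$ is fixed, and we write $x_j=X_{jh}$. A constant factor in front of $dZ_t$ can be absorbed into $f$.

Hu and Sharma \cite{HS} estimate $(\theta,p,\eta,\varphi)$ from the ergodic averages of $x_j$, $x_j^2$, $x_j^3$ and $x_jx_{j+1}$. See also \cite{Sp} for moment estimators with other driving processes. All the moments of this model are explicit, so one may continue with higher powers and more lags. There is much to gain. Indeed $x_{j+1}/x_j=e^{-\theta h}$ whenever no jump falls between two observations, so a long sample reveals $\theta$ exactly. This was noticed by Gaver and Lewis \cite{GL} for one-sided jumps. We ask how fast moment estimators improve as their degree $d$ grows.

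The answer involves the function $\psi(t)=\log\EE e^{tY}$ through the area
\begin{equation}\label{Lam}
\Lambda_d=\frac1{2\pi}\int_0^{\log d}\big|\{t\in\RR:\psi(t)\le v\}\big|\,dv .
\end{equation}
For a class of two-sided densities containing \eqref{de}, we prove that the least asymptotic variance of an estimator of $\theta$ of degree $d$ is equivalent to an explicit constant times $\Lambda_d^{-3}$. Here the sample size tends to infinity first and $d$ afterwards. The order is $(\log d)^{-3}$ for double exponential jumps, $(\log d)^{-9/2}$ for Gaussian jumps and $(\log d)^{-6}$ for uniform jumps. In the model \eqref{de} we also show that the best covariance for $(\lambda,p,\eta,\varphi)$ exceeds the Cram\'er--Rao bound by an explicit matrix times $(1+o(1))/\Lambda_d$. To lose at most a small fraction $\delta$ of the efficiency, one therefore needs a degree exponential in $1/\delta$.

The information contained in finitely many moments was studied by Kagan \cite{Ka} and Jarrett \cite{Ja}. Carrasco and Florens \cite{CF} show that moment conditions are efficient exactly when their closed span contains the score, which gives no rate. Gallant and Tauchen \cite{GT} find in a range of examples that polynomial moments are outperformed by other moment functions. We know of no earlier rate in $d$ for the present models.

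Our proof shows that, near the origin, polynomials of degree $d$ in $L^2$ of the innovation law behave like functions of bandwidth $\Lambda_d$. Logarithmic rates of approximation for the weight $e^{-|x|}$ are due to Lubinsky \cite{Lu} and to Bizeul and Klartag \cite{BK}, who also point out the contrast with the half-line. Precise asymptotics of orthogonal polynomials are known for Freud weights \cite{KM} and for nearly exponential weights under analyticity assumptions \cite{LKMK}. The local kernel at a jump of a weight was found in \cite{FMS}. Eichinger, Luki\'c and Woracek \cite{ELW} proved that it is universal, on a scale defined implicitly by the Christoffel function. We identify the scale, with its constant, for compound Poisson weights that need not be symmetric or analytic, and we take their atom into account. The passage from polynomials to entire functions goes back to Bernstein (see \cite{Ga}). Our two main lemmas are quantitative forms of the classical arguments of Krein and Carleman (see \cite{Ko}). Related quantitative uses of the logarithmic integral appear in \cite{BKS,Gu}.

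Section 2 collects estimates for the innovation law. In Section 3 we find the best estimator of a given degree. Section 4 deals with polynomials of high degree, and Section 5 derives the main theorem. Section 6 gives examples and treats one-sided jumps. The constants are computed in Section 7.

\section{Preliminaries}

Except in Proposition \ref{oneside}, we assume the following.

\medskip
\noindent\textbf{(L)} \emph{The density $f$ is log-concave on $(0,\infty)$ and on $(-\infty,0)$. For some $y_0>0$ it is Lipschitz and bounded away from zero on $(0,y_0)$ and on $(-y_0,0)$.}
\medskip

The support of $f$ may be bounded. The letters $c,C$ denote positive constants, which may depend on the model and on an auxiliary number $\delta$ when one has been fixed. Log-concavity gives $f(y)\le Ce^{-c|y|}$. It also gives $f(y)\ge\min\{f(0+),f(y')\}$ for $0<y\le y'$, and similarly on the left. Hence
\begin{equation}\label{mono}
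f(y')\le Cf(y)\qquad\text{whenever } 0<y/y'\le1 .
\end{equation}

Put $w=e^{-\theta h}$, $m=\EE x_0$ and $\mu_2=\EE x_0^2$. Then $x_j=wx_{j-1}+\eps_j$, where the innovations $\eps_j$ are independent copies of a variable $\eps$ with law $Q$. As in \cite[Section 5]{HS}, $\eps$ is the sum of $N$ independent copies of $Ye^{-\theta hU}$, with $N$ Poisson of mean $\lambda h$ and $U$ uniform on $[0,1]$. Writing $a_k=\mathbb P(N=k)$ and $a=a_0=e^{-\lambda h}$, we have
\[
Q=a\delta_0+q(x)\,dx,\qquad q=\sum_{k\ge1}a_kg^{*k},\qquad
g(y)=\frac1{\theta h}\int_1^{1/w}f(ry)\,dr .
\]
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$. We write $\cP_d$ for the real polynomials of degree at most $d$, $\cP_d^0$ for those with $Q$-mean zero, and $\Pi_d$ for the orthogonal projection onto $\cP_d$.

The function $g$ is bounded, and it is Lipschitz and bounded below on $(0,wy_0)$ and on $(-wy_0,0)$. For $k\ge2$ the function $g^{*k}$ is continuous, at most $\sup g$, and positive on $(-kwy_0,kwy_0)$. Thus $q$ is bounded, it is bounded below on bounded sets, and the limits $q_\pm=q(0\pm)>0$ exist. We set
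\begin{equation}\label{gL}
\gamma=\frac1{2\pi}\log\frac{q_+}{q_-},\qquad L=\frac{q_+-q_-}{\log q_+-\log q_-},
\end{equation}
with $L=q_+$ if $q_+=q_-$.

\begin{lemma}\label{regular}
For every polynomial $A$,
\[
\Big|\int A'\,dQ-aA'(0)\Big|+\Big|\partial_\theta\int A\,dQ\Big|\le C\|A\| .
\]
\end{lemma}

\begin{proof}
We first show that $|g'|\le C(g+g*g)$ almost everywhere. This is clear for $|y|<wy_0$. By symmetry it remains to consider $y\ge wy_0$. From $g(y)=(\theta hy)^{-1}\int_y^{y/w}f$ and \eqref{mono} we get $|g'(y)|\le Cg(y)+Cf(y)/y$. Let $u_0=(1-w)wy_0/2$ and $u\in[u_0,2u_0]$. Then $g(u)\ge c$ and $(y-u)/w\ge y$, so
\[
g(y-u)\ge\frac1{\theta hy}\int_{y-u}^yf\ge cf(y)/y .
\]
Integration in $u$ gives $g*g(y)\ge cf(y)/y$, as needed.

Now integrate by parts in one factor of $g^{*k}$, taking the jump of $g$ at $0$ into account. With $g^{*0}=\delta_0$ this gives
\[
\Big|\int A'g^{*k}\Big|\le C\int|A|\,\big(g^{*(k-1)}+g^{*k}+g^{*(k+1)}\big).
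\]
Next, $\partial_\theta g(y)=f(y/w)/(\theta w)-g(y)/\theta$ almost everywhere, so $|\partial_\theta g|\le Cg$ by \eqref{mono}. Hence $|\partial_\theta\int Ag^{*k}|\le Ck\int|A|g^{*k}$. Multiply both bounds by $a_k$ and sum, using $ka_k=\lambda ha_{k-1}$. The total is at most $C\,\EE[(1+N)|A(\eps)|]\le C\|A\|$.
\end{proof}

For $v\ge0$ let $b_\pm(v)=\sup\{t\ge0:\psi(\pm t)\le v\}$ and $B=b_++b_-$, so that $2\pi\Lambda_d=\int_0^{\log d}B$. These functions are finite, nondecreasing, and positive for $v>0$. They are concave because $\psi$ is convex. Therefore
\begin{equation}\label{conc}
b_\pm(\alpha v)\ge\alpha b_\pm(v),\qquad \int_0^{\alpha v}B\ge\alpha^2\int_0^vB\qquad(0\le\alpha\le1).
\end{equation}
In particular, for large $d$,
\begin{equation}\label{size}
c\log d\le\Lambda_d\le C(\log d)^2,\qquad\text{and}\qquad \Lambda_{d'}\sim\Lambda_d\ \text{ if }\ \log d'\sim\log d .
\end{equation}

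\begin{lemma}\label{tails}
If $-b_-(v)<t<b_+(v)$, then $\log\EE e^{t\eps}\le\lambda he^v$. Moreover,
\[
-\log q(\pm x)\le(1+o(1))\,x\,b_\pm(\log x)\qquad\text{as } x\to+\infty .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\log\EE e^{t\eps}=\lambda h\big(\EE\exp\psi(te^{-\theta hU})-1\big)$.

For the second we treat the sign $+$. Fix $\delta\in(0,1/8)$, let $x$ be large, and put $v=\log x$, $t=b_+(v)$ and $V=-\log f$. By \eqref{conc}, $b_+(1)\le t\le vb_+(1)$. Since $\psi((1+\delta)t)>v$,
\[
e^v-1\le\int_0^\infty e^{(1+\delta)ty}f(y)\,dy\le\frac1{\delta t}\sup_{y>0}e^{(1+2\delta)ty}f(y).
\]
So there is $y>0$ with $v+V(y)\le(1+2\delta)ty+C$. As $V$ is bounded below, $ty\ge v/2$, and hence $y\ge y_1:=1/(2b_+(1))$. If $y>v^2$, convexity gives $V(v^2)\le C+(1+2\delta)tv^2$, and we replace $y$ by $v^2$. In both cases we obtain $y$ with
\[
y_1\le y\le v^2,\qquad ty\ge v/2,\qquad v+V(y)\le(1+3\delta)ty .
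\]

By \eqref{mono}, $g\ge cf(y)$ on $(0,(1-\delta)y]$. Let $k=\lceil x/((1-2\delta)y)\rceil$, so that $k\le Cx$ and $ky\sim x/(1-2\delta)$. The interval $I$ with center $x/k$ and radius $\delta y_1$ lies in $(0,(1-\delta)y]$. The sum of $k$ independent uniform variables on $I$ has a density which is largest at $x$, and so is at least $1/(k|I|)$ there. Thus $g^{*k}(x)\ge(cf(y)|I|)^k/(k|I|)$. Since $a_k\ge(c/k)^k$,
\[
-\log q(x)\le k\,(v+V(y)+C)\le(1+4\delta)\,tky\sim\frac{1+4\delta}{1-2\delta}\,tx .
\]
As $\delta$ is arbitrary, the lemma follows.
\end{proof}

\section{Estimation of the parameters by moments of degree $d$}

We consider two models with parameter $\vartheta$.
\begin{itemize}
\item[(I)] $\vartheta=\theta$, while $\lambda$ and $f$ are known.
\item[(II)] $f$ is given by \eqref{de} and $\vartheta=(\theta,\beta)$, where $\beta=(\lambda,p,\eta,\varphi)$.
\end{itemize}
An \emph{ergodic estimator of degree $d$} is a statistic
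\[
\hat\vartheta_n=T\Big(\frac1n\sum_{j=1}^nG(x_j,\dots,x_{j+l})\Big).
\]
Here $l\ge1$ is arbitrary and $G$ is a finite vector of polynomials of total degree at most $d$. The map $T$ is $C^1$ near $\EE_\vartheta G$, and $T(\EE_{\vartheta'}G)=\vartheta'$ for all $\vartheta'$ near the true value $\vartheta$.

Such estimators exist for $d\ge4$. As in \cite{HS}, $w$ is the correlation of $x_0$ and $x_1$. The $k$-th cumulant of $x_0$ is $\lambda\EE Y^k/(k\theta)$, and that of $\eps$ is $1-w^k$ times as large. In Model II the former equals $(k-1)!\,c_k$, where
\[
c_k=\frac\lambda\theta\big(p\eta^{-k}+(1-p)(-\varphi)^{-k}\big).
\]
We have $c_1c_3-c_2^2<0$, so $c_1,\dots,c_4$ determine smoothly the second order recurrence satisfied by $(c_k)$. Its roots are $1/\eta$ and $-1/\varphi$, and then $c_1,c_2$ give $\lambda$ and $p$.

We now find the best estimator of degree $d$. The method, martingale approximation followed by projection, is standard \cite{Ha}. Define $u_d\in\cP_d^0$, and a vector $s_d$ with entries in $\cP_d^0$, by
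\[
\langle A,u_d\rangle=\int A'\,dQ,\qquad \langle A,s_d\rangle=\nabla_\vartheta\int A\,dQ\qquad(A\in\cP_d^0).
\]
With $\mathbf e_1$ the unit vector in the direction of $\theta$, put
\begin{equation}\label{Sd}
\begin{split}
S_d(x,z)&=s_d(z)-hw\,\big[m\,u_d(z)+(x-m)\,u_{d-1}(z)\big]\,\mathbf e_1,\\
J_d&=\EE\big[S_d(x_0,\eps_1)S_d(x_0,\eps_1)^T\big].
\end{split}
\end{equation}

Call a polynomial $M(x_0,\dots,x_{l-1},z)$ of degree at most $d$ \emph{admissible} if its integral in $z$ against $Q$ vanishes identically. We regard it as a function of the data through $z=x_l-wx_{l-1}$, with $w$ at its true value. Under $\vartheta'$ we have $z=\eps_l+(w'-w)x_{l-1}$. So $\EE_{\vartheta'}M$ is a polynomial in $w'-w$, in the moments of $\eps_l$ and in the moments of $(x_0,\dots,x_{l-1})$. By admissibility, the last group does not contribute to the derivative at $\vartheta'=\vartheta$. Let
\[
A_0(z)=\EE M(x_0,\dots,x_{l-1},z),\qquad A_1(z)=\EE\big[(x_{l-1}-m)M(x_0,\dots,x_{l-1},z)\big].
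\]
Then $A_0\in\cP_d^0$. Also $A_1\in\cP_{d-1}^0$, because the coefficient of $z^d$ in $M$ is constant. Hence
\begin{equation}\label{sens}
\begin{split}
\nabla_{\vartheta'}\EE_{\vartheta'}M\big|_{\vartheta'=\vartheta}
&=\nabla_\vartheta\int A_0\,dQ-hw\,\mathbf e_1\int(mA_0'+A_1')\,dQ\\
&=\EE\big[M\,S_d(x_{l-1},\eps_l)\big].
\end{split}
\end{equation}

\begin{theorem}\label{best}
Let $d\ge4$. The matrix $J_d$ is invertible. For every ergodic estimator of degree $d$, $\sqrt n(\hat\vartheta_n-\vartheta)$ converges in law to $\mathcal N(0,\Sigma)$ with $\Sigma\ge\Sigma_d:=J_d^{-1}$. There is an estimator with $l=1$ for which $\Sigma=\Sigma_d$ at every $\vartheta$.
\end{theorem}

\begin{proof}
Call two polynomials equivalent if their difference is $R(x_1,\dots,x_l)-R(x_0,\dots,x_{l-1})$ for a polynomial $R$. They then have the same mean under every $\vartheta'$, and their ergodic sums differ by $O_{\mathbb P}(1)$.

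Every centered polynomial $H$ of degree at most $d$ is equivalent to an admissible one. Indeed, $H^*=\EE[H\mid x_0,\dots,x_{l-1}]$ is a polynomial of degree at most $d$, $H-H^*$ is admissible, and $H^*$ is equivalent to its forward shift. After $l$ such steps only a centered polynomial $H_0(x_l)$ is left. The operator $\mathsf PR(x)=\EE R(wx+\eps)$ is triangular on $\cP_d$, with eigenvalues $1,w,\dots,w^d$. So $H_0=R-\mathsf PR$ for some $R\in\cP_d$, and $H_0(x_l)$ is equivalent to the admissible polynomial $R(x_l)-\mathsf PR(x_{l-1})$.

The martingale central limit theorem and the delta method now give asymptotic normality with $\Sigma=\EE MM^T$, where $M$ is an admissible vector equivalent to $DT(\EE G)(G-\EE G)$. Differentiating $T(\EE_{\vartheta'}G)=\vartheta'$ and using \eqref{sens}, we find that $\EE MS_d^T$ is the identity. Since an estimator exists, $J_d$ is invertible, and $\Sigma-J_d^{-1}$ is the covariance of $M-J_d^{-1}S_d$.

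Finally, let $\tilde\vartheta_n$ be the estimator of degree four described above, and set
\[
\hat\vartheta_n=\tilde\vartheta_n+\frac1n\sum_{j=1}^n\big[J_d^{-1}S_d(x_j,x_{j+1}-wx_j)\big]_{\vartheta=\tilde\vartheta_n}.
\]
The bracket is a polynomial whose coefficients are smooth in $\vartheta$ and whose $\vartheta$-mean is zero. So this is an ergodic estimator of degree $d$. By \eqref{sens}, the mean of the $\vartheta$-derivative of the bracket is minus the identity. The first order effect of $\tilde\vartheta_n$ therefore cancels, and $M=J_d^{-1}S_d$.
\end{proof}

\section{Polynomials of high degree near the atom}

We abbreviate $\Lambda=\Lambda_d$. The spectrum of a function $F$ is the support of $\hat F(t)=\int F(x)e^{itx}dx$, understood as a distribution. Let $PW$ be the space of real square integrable functions with spectrum in $[-1,1]$. By the Paley--Wiener theorem, these are the entire functions of exponential type at most one that are real and square integrable on $\RR$. Put $PW_0=\{F\in PW:F(0)=0\}$. We write $\omega(x)=q_\pm$ for $\pm x>0$, and $\|F\|_\omega^2=\int F^2\omega\,dx$.

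The first lemma says that the bandwidth of $\cP_d$ is at most $\Lambda$.

\begin{lemma}\label{growth}
As $d\to\infty$, uniformly in $P\in\cP_d$ and in complex $\zeta$ with $|\zeta|\le1/3$,
\begin{equation}\label{gr}
|P(\zeta)|\le C\Lambda^{1/2}e^{(1+o(1))\Lambda|\Im\zeta|}\,\|P\| .
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] $|P|+|P'|\le C\Lambda^{3/2}\|P\|$ on $[-1/4,1/4]$;
\item[(b)] if $P_d\in\cP_d$ and $\Lambda\|P_d\|^2\le C_0$, then every subsequence of $P_d(\cdot/\Lambda)$ has a further subsequence converging locally uniformly in $\mathbb C$ to some $F\in PW_0$ with $\|F\|_\omega^2\le C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\|P\|=1$. Then $\int_{-1}^1P^2dx\le C$, and expansion in Legendre polynomials gives $|P(x)|\le(C_1|x|)^d$ for $|x|\ge1$. Put $R=d(\log d)^2$. Let $W=q$ on $[-R,R]$ and $W(x)=(C_1|x|)^{-2d}x^{-2}$ elsewhere, so that $\int P^2W\,dx\le2$.

Let $|\zeta|\le1/2$ and $y=|\Im\zeta|>0$, and let $\mathsf p(x)=y/(\pi|x-\zeta|^2)$ be the Poisson kernel. The Poisson majorization of $\log|P|$ and Jensen's inequality give
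\[
\log|P(\zeta)|^2\le\int\mathsf p\log(P^2W)-\int\mathsf p\log W\le\log\frac2{\pi y}-\int\mathsf p\log W .
\]
In the last term, $[-1,1]$ contributes at most $C$. Outside this interval we have $\mathsf p(x)\le y/(\pi(|x|-\frac12)^2)$. The set $|x|>R$ thus contributes at most $Cyd(\log R)/R=o(y)$. By Lemma \ref{tails} and \eqref{size}, the set $1<|x|\le R$ contributes at most
\[
(1+o(1))\,\frac y\pi\int_1^RB(\log x)\,\frac{dx}x=(2+o(1))\,\Lambda y .
\]
Hence $|P(\zeta)|\le Cy^{-1/2}e^{(1+o(1))\Lambda y}$. Averaging over discs of radius $1/\Lambda$ gives \eqref{gr}.

Part (a) follows from Cauchy's estimate. In (b), Montel's theorem provides an entire limit with $|F(z)|\le Ce^{|\Im z|}$. Since
\[
\Lambda\|P_d\|^2=a\Lambda P_d(0)^2+\int P_d(x/\Lambda)^2q(x/\Lambda)\,dx,
\]
we have $F(0)=0$, and Fatou's lemma gives $\|F\|^2_\omega\le C_0$.
\end{proof}

The second lemma says that every smaller bandwidth is reached.

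\begin{lemma}\label{approx}
Let $0<\delta<1$. There is $c>0$ such that, for all large $d$ and every bounded continuous $H$ with spectrum in $[-(1-\delta)\Lambda,(1-\delta)\Lambda]$,
\[
\|H-\Pi_dH\|+|(H-\Pi_dH)'(0)|\le e^{-d^c}\sup|H| .
\]
\end{lemma}

\begin{proof}
Let $u\perp\cP_d$ with $\|u\|=1$, and put $G(\zeta)=\int e^{i\zeta x}u(x)\,Q(dx)$. By Lemma \ref{tails} and the Cauchy--Schwarz inequality, $G$ is analytic and $\log|G|\le\lambda he^v/2$ in the strip
\[
\mathcal S_v=\{-b_+(v)/2<\Im\zeta<b_-(v)/2\}.
\]
Let $r=\min\{b_+(1),b_-(1)\}/6$, and let $\mathcal D_t$ be the closed disc of radius $r$ about $t\in\RR$. The function $G$ has a zero of order at least $d+1$ at $0$, and $|G|\le C$ for $|\zeta|<3r$. By the Schwarz lemma, $\log|G|\le-d$ on $\mathcal D_0$ for large $d$. We carry this bound along the real axis, using narrower and narrower strips.

\emph{Step 1.} Let $d$ be large and $1\le v'\le v\le\log d$. We claim that if $\log|G|\le-e^v$ on $\mathcal D_t$ and
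\begin{equation}\label{step}
|t'-t|\le\frac{B(v')}{2\pi}\,(v-v'-5\log\log d),
\end{equation}
then $\log|G|\le-e^{v'}$ on $\mathcal D_{t'}$.

The strip $\mathcal S_{v'}$ has width $b=B(v')/2\in[6r,C\log d]$. Its Green function with pole $t$ is
\[
\mathcal G(\zeta)=\frac12\log\Big(1+\frac{2\sin\alpha\sin\alpha_0}{\cosh(\pi(\Re\zeta-t)/b)-\cos(\alpha-\alpha_0)}\Big),
\]
where $b\alpha/\pi$ and $b\alpha_0/\pi$ are the heights of $\zeta$ and $t$ above the lower edge. On $\partial\mathcal D_t$ the denominator is at least $cb^{-2}$, so $\mathcal G\le C_1b^2$. On $\mathcal D_{t'}$ both sines are at least $c/b$, so $\mathcal G\ge cb^{-2}e^{-\pi|t'-t|/b}$.

The function $\mathcal U=\lambda he^{v'}/2-\log|G|$ is nonnegative and superharmonic in $\mathcal S_{v'}$, and $\mathcal U\ge e^v$ on $\mathcal D_t$. Since $\mathcal G$ tends to zero at the edges and at infinity, the minimum principle gives $\mathcal U\ge e^v\mathcal G/(C_1b^2)$ on $\mathcal S_{v'}\setminus\mathcal D_t$. By \eqref{step}, on $\mathcal D_{t'}\setminus\mathcal D_t$ we get
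\[
\mathcal U\ge cb^{-4}(\log d)^5e^{v'}\ge(1+\lambda h/2)\,e^{v'} .
\]
This proves the claim.

\emph{Step 2.} Fix an integer $\nu$ with $(1-1/\nu)^2>1-\delta/2$, and put $v_j=(j/\nu)\log d$. Apply Step 1 with $(v,v')=(v_{j+1},v_j)$ for $j=\nu-1,\dots,1$. By monotonicity of $B$ and \eqref{conc}, the total distance allowed is
\[
\sum_{j=1}^{\nu-1}\frac{B(v_j)}{2\pi}\Big(\frac{\log d}\nu-5\log\log d\Big)\ge\frac{1-o(1)}{2\pi}\int_0^{v_{\nu-1}}B\ge(1-\delta/2)\Lambda .
\]
With Cauchy's estimate we obtain $|G(t)|+|G'(t)|\le C\exp(-d^{1/\nu})$ for real $t$ with $|t|\le(1-\delta/2)\Lambda$.

\emph{Step 3.} Choose an even Schwartz function $\chi$ such that $\hat\chi$ is supported in this interval, $\hat\chi=1$ near the spectrum of $H$, and $|\hat\chi|,|\hat\chi'|\le1$. Then $H=H*\chi$, so $\langle H,u\rangle=\int H\cdot(\chi*(uQ))\,dx$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
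\[
\|\chi*(uQ)\|_{L^1(\RR)}\le C\big(\|\hat\chi G\|_{L^2(\RR)}+\|(\hat\chi G)'\|_{L^2(\RR)}\big)\le C\Lambda^{1/2}\exp(-d^{1/\nu}).
\]
Taking the supremum over $u$ gives the required bound for $\|H-\Pi_dH\|$.

This bound also holds with any $k\ge d$ in place of $d$, because $\Lambda_k\ge\Lambda_d$. By Lemma \ref{growth}(a) and \eqref{size}, the series $H-\Pi_dH=\sum_{k\ge d}(\Pi_{k+1}-\Pi_k)H$ converges in $C^1[-1/4,1/4]$. Its norm there is at most $C\sum_{k\ge d}(\log k)^4\exp(-k^{1/\nu})\sup|H|$. Any $c<1/\nu$ now works.
\end{proof}

Call $s:\RR\to\RR$ \emph{tame} if it is $C^1$ on $\RR\setminus\{0\}$ and, for every $\delta>0$, $|s(x)|+|s'(x)|\le C_\delta e^{\delta|x|}$ there. The value $s(0)$ is arbitrary, and it matters because $Q$ has an atom. For such a function let $\Delta_\pm=s(0\pm)-s(0)$ and
\begin{equation}\label{D}
D_1=\frac{\sqrt{q_+}\,\Delta_++\sqrt{q_-}\,\Delta_-}{\sqrt{q_+}+\sqrt{q_-}},\qquad
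D_2=\frac{\sqrt{q_+q_-}}{\pi L}\,(\Delta_+-\Delta_-).
\end{equation}
The two lemmas reduce the following limits to extremal problems in $PW$, which are solved in Lemma \ref{kernel}.

\begin{theorem}\label{local}
As $d\to\infty$,
\begin{equation}\label{ud}
\|u_d\|^2\sim\frac{a^2(1+\gamma^2)}{3\pi L}\,\Lambda_d^3 .
\end{equation}
For every tame function $s$,
\begin{equation}\label{proj}
\Lambda_d\|s-\Pi_ds\|^2\to\pi L\,(D_1^2+D_2^2),\qquad \frac{(\Pi_ds)'(0)}{\Lambda_d}\to\gamma D_1+D_2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\kappa_d=\max\{P'(0):P\in\cP_d,\ \|P\|\le1\}$ and $\kappa=\sqrt{(1+\gamma^2)/(3\pi L)}$. Centering $P$ does not increase its norm, so Lemma \ref{regular} gives $\|u_d\|=a\kappa_d+O(1)$. Apply Lemma \ref{growth}(b) to the maximizers multiplied by $\Lambda^{-1/2}$. With Lemma \ref{kernel}(a) this gives $\limsup\kappa_d\Lambda^{-3/2}\le\kappa$.

Conversely, take $F\in PW_0$ with $\|F\|_\omega=1$ and $F'(0)=\kappa$, and let $H=F((1-\delta)\Lambda\,\cdot)$. Then $\Lambda\|\Pi_dH\|^2\le\Lambda\|H\|^2\to(1-\delta)^{-1}$ by dominated convergence. By Lemma \ref{approx}, $(\Pi_dH)'(0)=(1-\delta)\Lambda\kappa+o(1)$. Thus $\liminf\kappa_d\Lambda^{-3/2}\ge(1-\delta)^{3/2}\kappa$, and \eqref{ud} follows.

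We turn to \eqref{proj}. Write $s=\sigma+r$, where $\sigma(0)=s(0)$ and $\sigma(x)=s(0\pm)$ for $\pm x>0$. Then $r$ is continuous. Let $r_1$ agree with $r$ on $[-A\log\Lambda,A\log\Lambda]$ and be extended continuously by constants. Since $Q$ has an exponential moment and $s$ is tame, we can fix $A$ so that $\|r-r_1\|=O(\Lambda^{-1})$. The supremum and the Lipschitz constant of $r_1$ are $O(\Lambda^{1/4})$. Let $r_2=r_1*\Lambda\chi(\Lambda\,\cdot)$, where $\chi$ is a fixed real Schwartz function with integral one and spectrum in $[-1/2,1/2]$. Then
\begin{equation}\label{r2}
\|r-r_2\|=O(\Lambda^{-3/4}),\qquad \sup|r_2|+\sup|r_2'|=O(\Lambda^{1/4}).
\end{equation}

Write $\sigma=F+e$ as in Lemma \ref{kernel}(b), and put $e_d=e(\Lambda\,\cdot)$. Since $e(0)=0$, we have $\Lambda\|e_d\|^2\to\|e\|_\omega^2$. We claim that $R_d=\Pi_de_d$ satisfies
\begin{equation}\label{Rd}
\Lambda\|R_d\|^2=\int e(x)R_d(x/\Lambda)q(x/\Lambda)\,dx\to0 .
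\end{equation}
The left side is bounded. By Lemma \ref{growth}(b) we may assume that $R_d(\cdot/\Lambda)$ converges locally uniformly to some $F_1\in PW_0$. The tails of the integral are uniformly small by the Cauchy--Schwarz inequality. So the integral tends to $\langle e,F_1\rangle_\omega=0$.

For $0<\delta<1/2$ put $H=F((1-\delta)\Lambda\,\cdot)+r_2$. Since $\sigma$ is invariant under dilations,
\[
s=H+e_d+\rho,\qquad \rho=e((1-\delta)\Lambda\,\cdot)-e_d+r-r_2 .
\]
By \eqref{r2},
\[
\limsup_{d\to\infty}\Lambda\|\rho\|^2\le(\sup q)\,\|e((1-\delta)\,\cdot)-e\|_{L^2(\RR)}^2,
\]
which tends to zero with $\delta$. Lemma \ref{approx}, Lemma \ref{growth}(a), \eqref{r2} and \eqref{Rd} give
\begin{align*}
\|s-\Pi_ds-e_d\|&\le\|\rho\|+o(\Lambda^{-1/2}),\\
|(\Pi_ds)'(0)-(1-\delta)\Lambda F'(0)|&\le C\Lambda^{3/2}\|\rho\|+o(\Lambda),
\end{align*}
with $C$ independent of $\delta$. Let $d\to\infty$ and then $\delta\to0$. The limits in \eqref{proj} are therefore $\|e\|_\omega^2$ and $F'(0)$, whose values are given in Lemma \ref{kernel}(b).
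\end{proof}

\section{Asymptotic behavior of the optimal covariance}

We first check that the score for $\beta$ in Model II is tame. The computation in \cite[Section 2]{HS} gives
\[
\phi(\zeta):=\EE e^{\zeta\eps}=\Big(\frac{\eta-w\zeta}{\eta-\zeta}\Big)^{p\lambda/\theta}\Big(\frac{\varphi+w\zeta}{\varphi+\zeta}\Big)^{(1-p)\lambda/\theta}.
\]
This function continues analytically off the segments $[\eta,\eta/w]$ and $[-\varphi/w,-\varphi]$, and $\phi(\infty)=a$. Let $\mathcal C_+$ and $\mathcal C_-$ be clockwise contours close to these segments. For imaginary $z$, Cauchy's formula reads $\phi(z)-a=\frac1{2\pi i}\oint_{\mathcal C_+\cup\mathcal C_-}\phi(\zeta)(\zeta-z)^{-1}d\zeta$. Writing $(\zeta-z)^{-1}$ as an integral of $\pm e^{(z-\zeta)x}$ over a half-line, we obtain
\begin{equation}\label{contour}
q(x)=\pm\frac1{2\pi i}\oint_{\mathcal C_\pm}\phi(\zeta)e^{-\zeta x}\,d\zeta\qquad(\pm x>0).
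\end{equation}
Setting $x=0$ on the right gives $q_\pm$.

By \eqref{contour}, for $x>0$ and every $\delta>0$, the function $q$ and each of its derivatives in $(x,\beta)$ are $O(e^{-(\eta-\delta)x})$, locally uniformly in $\beta$. On the other hand $q(x)\ge a_1g(x)\ge ce^{-\eta x}/(1+x)$. The same holds on the left with $\varphi$. Hence the score
\[
s(x)=\nabla_\beta\log q(x)\quad(x\ne0),\qquad s(0)=\nabla_\beta\log a,
\]
has tame entries, and $\nabla_\beta\int A\,dQ=\langle A,s\rangle$ for every polynomial $A$. In particular, the $\beta$-part of $s_d$ is $\Pi_ds$.

Let $J=\int ss^TdQ$ be the Fisher information on $\beta$ in one innovation. Define the vectors $D_1,D_2$ by \eqref{D} with $\Delta_\pm=\nabla_\beta\log(q_\pm/a)$, and put
\[
\Gamma=\pi L\Big[D_1D_1^T+D_2D_2^T+\frac{3m^2}{(1+\gamma^2)\mu_2}\,(\gamma D_1+D_2)(\gamma D_1+D_2)^T\Big].
\]
We can now state the main result. Superscripts denote blocks of a matrix.

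\begin{theorem}\label{main}
Let $\Sigma_d$ be the least asymptotic covariance of an ergodic estimator of degree $d$, and let $\Lambda_d,\gamma,L$ be given by \eqref{Lam} and \eqref{gL}. In both Models I and II, as $d\to\infty$,
\begin{equation}\label{drift}
\Sigma_d^{\theta\theta}\sim\frac{3\pi L\,e^{2(\theta+\lambda)h}}{(1+\gamma^2)\,h^2\mu_2}\;\frac1{\Lambda_d^3}.
\end{equation}
In Model II we have $\Lambda_d\sim\frac{\eta+\varphi}{2\pi}\log d$, the matrix $J$ is invertible, $\Gamma$ has rank two, and
\begin{equation}\label{rest}
\Sigma_d^{\beta\beta}=J^{-1}+\frac1{\Lambda_d}\,J^{-1}\Gamma J^{-1}+o\Big(\frac1{\Lambda_d}\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{regular}, the $\theta$-entry of $s_d$ has bounded norm. The bracket in the first line of \eqref{Sd} has second moment $m^2\|u_d\|^2+(\mu_2-m^2)\|u_{d-1}\|^2$. So \eqref{ud} and \eqref{size} give
\[
J_d^{\theta\theta}\sim h^2w^2a^2\mu_2\,\frac{1+\gamma^2}{3\pi L}\,\Lambda^3 .
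\]
By Theorem \ref{best}, this proves \eqref{drift} in Model I.

In Model II, $b_+(v)\to\eta$ and $b_-(v)\to\varphi$ as $v\to\infty$, which gives the equivalent of $\Lambda_d$. Also $J\ge J_4^{\beta\beta}>0$. Apply \eqref{proj} to the linear combinations of the entries of $s$, and use Lemma \ref{regular} again. We obtain
\begin{align*}
J_d^{\beta\beta}&=J-\frac{\pi L}\Lambda\,(D_1D_1^T+D_2D_2^T)+o(\Lambda^{-1}),\\
J_d^{\beta\theta}&=-hwm\int(\Pi_ds)'\,dQ+O(1)=-hwma\,\Lambda\,(\gamma D_1+D_2)+o(\Lambda).
\end{align*}
The two Schur complements in $J_d$ are therefore
\[
(\Sigma_d^{\theta\theta})^{-1}=J_d^{\theta\theta}+O(\Lambda^2),\qquad
(\Sigma_d^{\beta\beta})^{-1}=J-\Lambda^{-1}\Gamma+o(\Lambda^{-1}).
\]
This gives \eqref{drift} and \eqref{rest}.

The range of $\Gamma$ is spanned by $\Delta_+$ and $\Delta_-$. Multiplying $\eta$ and $\varphi$ by a common factor multiplies $q_+$ and $q_-$ by that factor. Hence both vectors have scalar product one with $(0,0,\eta,\varphi)$, and it remains to show that $\Delta_+\ne\Delta_-$. We have
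\[
\frac{q_\pm}{a_1}=g(0\pm)+\sum_{k\ge2}\frac{(\lambda h)^{k-1}}{k!}\,g^{*k}(0).
\]
The common sum has a positive derivative in $\lambda$, so $\partial_\lambda\log(q_+/q_-)\ne0$ if $q_+\ne q_-$. Moreover, $q_+-q_-$ is $p\eta-(1-p)\varphi$ times a positive factor independent of $p$. So $\partial_p\log(q_+/q_-)\ne0$ if $q_+=q_-$.
\end{proof}

If $\lambda$ is known, as in \cite{HS}, the same proof gives \eqref{drift} and \eqref{rest} with $\beta=(p,\eta,\varphi)$. The scaling argument shows that $\Gamma$ is still nonzero.

\section{Examples and comparison with one-sided jumps}

For Gaussian jumps of variance $\tau^2$ we have $b_\pm(v)\sim\sqrt{2v}/\tau$. For uniform jumps on $[-A_-,A_+]$ we have $b_\pm(v)\sim v/A_\pm$. Theorem \ref{main} thus gives the following table. By \eqref{size}, the first and last rows are the extreme orders under (L).

\begin{center}
\renewcommand{\arraystretch}{1.6}
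\begin{tabular}{|l|c|c|}
\hline
Jump law & Equivalent of $\Lambda_d$ & Order of $\Sigma_d^{\theta\theta}$\\
\hline
Double exponential & $\frac{\eta+\varphi}{2\pi}\log d$ & $(\log d)^{-3}$\\
Gaussian & $\frac{2\sqrt2}{3\pi\tau}(\log d)^{3/2}$ & $(\log d)^{-9/2}$\\
Uniform & $\frac1{4\pi}\big(\frac1{A_+}+\frac1{A_-}\big)(\log d)^2$ & $(\log d)^{-6}$\\
\hline
\end{tabular}
\end{center}

For a case in closed form, take $\lambda=2\theta$, $p=1/2$ and $\eta=\varphi=1$. Then $q(x)=\frac12(1-w^2)e^{-|x|}$, $\gamma=0$ and $\mu_2=2$. The estimator of $\theta$ in \cite{HS} is a function of the sample autocorrelation and has asymptotic variance $(1-w^2)/(hw)^2$. Formula \eqref{drift} becomes
\[
\Sigma_d^{\theta\theta}\sim\frac{1-w^2}{h^2w^2}\cdot\frac{3\pi^4}{4w^4(\log d)^3}.
\]

The rate changes completely when the negative jumps are removed.

\begin{proposition}\label{oneside}
In Model I with $f(y)=\eta e^{-\eta y}I_{[y>0]}$, we have $cd^{-3}\le\Sigma_d\le Cd^{-3}$ for large $d$.
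\end{proposition}

\begin{proof}
The proofs of Lemma \ref{regular} and Theorem \ref{best} apply with $g=0$ on the negative half-line. So it is enough to show that $\kappa_d^2=\max_{P\in\cP_d}P'(0)^2/\|P\|^2$ has order $d^3$. Formula \eqref{contour} with $p=1$ and the bound $q\ge a_1g$ give $ce^{-2\eta x}\le q(x)\le Ce^{-\eta x/2}$ for $x>0$.

The Laguerre polynomials $\ell_k$ are orthonormal for $e^{-x}dx$ on $(0,\infty)$, with $\ell_k(0)=1$ and $\ell_k'(0)=-k$. Expanding $P$ in the $\ell_k(2\eta x)$ gives $\kappa_d^2\le C\sum_{k\le d}k^2$. The polynomial $P(x)=\sum_{k=0}^d(k-d/2)\ell_k(\eta x/2)$ has $P(0)=0$, $|P'(0)|\ge cd^3$ and $\|P\|^2\le Cd^3$. Hence $\kappa_d^2\ge cd^3$.
\end{proof}

\section{Appendix: The extremal problems in $PW$}

The function $K$ below is a section of the confluent hypergeometric kernel of \cite{FMS,ELW}. We derive directly the facts that were used in Section 4.

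\begin{lemma}\label{kernel}
\textup{(a)} The maximum of $F'(0)^2$ over $F\in PW_0$ with $\|F\|_\omega\le1$ is $(1+\gamma^2)/(3\pi L)$.

\textup{(b)} Let $\sigma$ be constant on each open half-line, let $\Delta_\pm=\sigma(0\pm)-\sigma(0)$, and define $D_1,D_2$ by \eqref{D}. Then $\sigma=F+e$, where $F$ is bounded and continuous with spectrum in $[-1,1]$, $e\in L^2(\RR)$, $e(0)=0$, and $e$ is $\omega$-orthogonal to $PW_0$. Moreover,
\[
\|e\|_\omega^2=\pi L\,(D_1^2+D_2^2),\qquad F'(0)=\gamma D_1+D_2 .
\]
\end{lemma}

\begin{proof}
Define $K\in PW$ by
\[
K(x)=\frac1{2\pi\sqrt{q_+q_-}}\int_{-1}^1\varrho(t)e^{-itx}\,dt,\qquad \varrho(t)=\Big(\frac{1-t}{1+t}\Big)^{i\gamma}.
\]
The beta integral gives $\int_{-1}^1\varrho=2\pi\gamma/\sinh\pi\gamma$, so $K(0)=1/(\pi L)$. From $((1-t^2)\varrho)'=-2(t+i\gamma)\varrho$ we obtain
\begin{equation}\label{ode}
(xK)''+(x+2\gamma)K=0 .
\end{equation}
Hence $K'(0)=-\gamma K(0)$ and $K''(0)=\frac13(2\gamma^2-1)K(0)$. The function $\varrho$ is analytic and bounded for $|\Re t|<1$. Moving the path of integration to vertical half-lines from $\pm1$ shows that $K$ and $K'$ are $O(1/|x|)$ at infinity.

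Suppose that $\gamma\ne0$. The function $((\zeta-1)/(\zeta+1))^{i\gamma}$ is analytic and bounded off $[-1,1]$. Its boundary values from above and below are $e^{-\pi\gamma}\varrho$ and $e^{\pi\gamma}\varrho$. By Cauchy's formula,
\[
\Phi(\zeta):=\frac1{2\pi i}\int_{-1}^1\frac{\hat K(t)}{t-\zeta}\,dt=\frac1{q_+-q_-}\Big[1-\Big(\frac{\zeta-1}{\zeta+1}\Big)^{i\gamma}\Big].
\]
The left side equals $\int_0^\infty Ke^{i\zeta x}dx$ for $\Im\zeta>0$ and $-\int_{-\infty}^0Ke^{i\zeta x}dx$ for $\Im\zeta<0$. Since $q_+e^{-\pi\gamma}=q_-e^{\pi\gamma}$,
\begin{equation}\label{one}
\widehat{\omega K}(t)=q_+\Phi(t+i0)-q_-\Phi(t-i0)=1\qquad(-1<t<1).
\end{equation}
If $\gamma=0$, then $K(x)=\sin x/(\pi Lx)$, and again $\widehat{\omega K}=1$ on $(-1,1)$. By Plancherel's theorem, $\langle F,K\rangle_\omega=F(0)$ for all $F\in PW$. In particular $\|K\|_\omega^2=K(0)$.

(a) For $F\in PW_0$, integration by parts gives $\langle F,K'\rangle_\omega=-\langle F',K\rangle_\omega=-F'(0)$. So $K_1=-K'-\gamma K$ belongs to $PW_0$ and represents $F\mapsto F'(0)$ there. The maximum is $\|K_1\|_\omega^2=K_1'(0)=\frac13(1+\gamma^2)K(0)$.

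(b) Put $E(x)=-\int_x^\infty K$ for $x>0$ and $E(x)=\int_{-\infty}^xK$ for $x<0$. By \eqref{ode}, $K=-((xK)''+2\gamma K)/x$. Since $(xK)'$ is bounded, an integration by parts shows that these improper integrals converge and that $E(x)=O(1/|x|)$. Abel's theorem gives $E(0\pm)=-\Phi(\pm i0)$, that is,
\begin{equation}\label{E0}
E(0\pm)=\mp\frac1{\sqrt{q_\pm}\,(\sqrt{q_+}+\sqrt{q_-})}.
\end{equation}
For $\gamma=0$ this is Dirichlet's integral. By \eqref{E0}, the distributional derivative of $\omega E$ is $\omega K-\delta_0$. By \eqref{one}, the square integrable function $\widehat{\omega E}$ therefore vanishes on $(-1,1)$. Thus $E$ is $\omega$-orthogonal to $PW$.

On each half-line, \eqref{ode} and $E'=K$ give
\[
\frac d{dx}\big[xE^2+2E\,(xK)'-xK^2+2\gamma E^2\big]=E^2+K^2 ,
\]
and the bracket vanishes at $\pm\infty$. Integrate against $\omega$. By \eqref{E0} the terms containing $\gamma$ cancel, and we find $\|E\|_\omega^2+\|K\|_\omega^2=2K(0)$. So $\|E\|_\omega^2=K(0)$.

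Now put $e=\pi L\,(D_1K-D_2E)$ away from the origin, and $e(0)=0$. This function is $\omega$-orthogonal to $PW_0$ and has the stated norm. By \eqref{D} and \eqref{E0}, $e(0\pm)=\Delta_\pm$, so $F=\sigma-e$ is bounded and continuous. Finally $F'=\pi L\,(D_2K-D_1K')\in PW$. Hence $F$ has spectrum in $[-1,1]$, and $F'(0)=D_2+\gamma D_1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} P. Bizeul and B. Klartag, Polynomial approximation in $L^2$ of the double exponential via complex analysis, arXiv:2502.07448.

\bibitem{BKS} A. Borichev, A. Kononova and M. Sodin, Notes on the Szeg\H{o} minimum problem. I. Measures with deep zeroes, \emph{Israel J. Math.} 240 (2020).

\bibitem{CF} M. Carrasco and J.-P. Florens, On the asymptotic efficiency of GMM, \emph{Econometric Theory} 30 (2014).

\bibitem{ELW} B. Eichinger, M. Luki\'c and H. Woracek, Necessary and sufficient conditions for universality limits, arXiv:2409.18045.

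\bibitem{FMS} A. Foulqui\'e Moreno, A. Mart\'inez-Finkelshtein and V. L. Sousa, Asymptotics of orthogonal polynomials for a weight with a jump on $[-1,1]$, \emph{Constr. Approx.} 33 (2011).

\bibitem{GT} A. R. Gallant and G. Tauchen, The relative efficiency of method of moments estimators, \emph{J. Econometrics} 92 (1999), 149--172.

\bibitem{Ga} M. I. Ganzburg, Limit theorems of polynomial approximation with exponential weights, \emph{Mem. Amer. Math. Soc.} 192 (2008).

\bibitem{GL} D. P. Gaver and P. A. W. Lewis, First-order autoregressive gamma sequences and point processes, \emph{Adv. Appl. Probab.} 12 (1980), 727--745.

\bibitem{Gu} P. Gubkin, Christoffel functions of measures on the real line with divergent logarithmic integral, arXiv:2608.14834.

\bibitem{Ha} L. P. Hansen, A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators, \emph{J. Econometrics} 30 (1985).

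\bibitem{HS} Y. Hu and N. Sharma, Ergodic estimators of double exponential Ornstein--Uhlenbeck processes, arXiv:2111.09573.

\bibitem{Ja} R. G. Jarrett, Bounds and expansions for Fisher information when the moments are known, \emph{Biometrika} 71 (1984).

\bibitem{Ka} A. M. Kagan, Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments, \emph{Problems Inform. Transmission} 12 (1976).

\bibitem{Ko} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.

\bibitem{KM} T. Kriecherbauer and K. T-R McLaughlin, Strong asymptotics of polynomials orthogonal with respect to Freud weights, \emph{Internat. Math. Res. Notices} (1999).

\bibitem{Lu} D. S. Lubinsky, Jackson and Bernstein theorems for the weight $\exp(-|x|)$ on $\RR$, \emph{Israel J. Math.} 153 (2006).

\bibitem{LKMK} O. Lunt, T. Kriecherbauer, K. T-R McLaughlin and C. von Keyserlingk, Emergent random matrix universality in quantum operator dynamics, arXiv:2504.18311.

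\bibitem{Sp} K. Spiliopoulos, Method of moments estimation of Ornstein--Uhlenbeck processes driven by general L\'evy process, arXiv:0807.2832.

\end{thebibliography}

\end{document}
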